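# Data Thinning for Factor Models Beyond the Poisson Assumption: A Sharp Overdispersion Threshold

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Data thinning splits a count matrix into training and validation matrices, which are independent under a Poisson model. Unpenalized validation by thinning has been proved only to avoid underestimating the number of factors. This article determines when it selects that number consistently. We study global joint likelihood fits with bounded natural parameters, a fixed set of candidate ranks, and incoherent factors above the noise level. The counts may be non-Poisson and locally dependent, subject to moment and spectral norm bounds. Let π be the training fraction and φ an upper bound on the eigenvalues of the covariance matrix of the Pearson residuals. Under a mild incoherence constraint on the fit, validation is consistent if π(φ − 1) < 1. This threshold is sharp: for uncorrelated counts with dispersion φ, the reverse inequality forces overselection. The corresponding threshold for the penalty multiplier in the thinning information criterion is φ/2. Both results follow from a theorem for generalized factor models, in which validation succeeds when the regression slopes of validation noise on training noise stay below one half. Without the incoherence constraint, consistency is proved for independent Poisson counts, and for dependent counts under slowly vanishing training fractions.

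**KEYWORDS:** Count splitting; Covariance penalty; Factor analysis; Model misspecification; Selection consistency

## 1. Introduction

Large count matrices arise in genomics, text analysis, and many other fields. The Poisson factor model summarizes them through a low-rank matrix of log means. The rank must be chosen from data that are often overdispersed or dependent.

One approach is an information criterion with a diverging penalty multiplier (Bai and Ng 2002; Chen and Li 2022). Another is data thinning, which divides each count at random between a training and a validation matrix (Batson, Royer, and Webber 2019; Neufeld et al. 2024). Wang et al. (2025) developed two criteria of the second kind: Validation Set via Data Thinning (VSDT) and Information Criterion via Data Thinning (ICDT). They proved that VSDT does not underselect, described it as prone to overselection, and proved consistency of ICDT with a diverging multiplier. The later theory of Wang and Wang (2026) for binary networks also controls only underselection. Kapner and Miller (2026) demonstrated rank selection by thinning in simulations.

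Wang et al. (2025) identified the distributional and independence assumptions as limitations of their method. Under overdispersion, the two thinned matrices are correlated, so validation rewards a fit for reproducing training noise. Neufeld et al. (2023, 2024) gave formulas for this correlation. In the clustering experiments of Neufeld et al. (2023), Poisson thinning worked when the variance was about twice the mean and failed when it was about six times the mean. To our knowledge, no theorem has located the transition.

In this article, we locate it for factor models. We consider global likelihood maximizers with bounded natural parameters and a fixed set of candidate ranks. The true factors are incoherent, and their signal-to-noise ratio diverges, at any rate. Under moment and spectral norm conditions on the noise, we prove the following.

1. For fits obeying a mild incoherence constraint and locally dependent counts, VSDT is consistent up to dispersion 1 + 1/π, and this value is sharp. An equal split therefore tolerates any dispersion below three.
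2. Without that constraint, VSDT is consistent for independent Poisson counts at every fixed π. For means of order one and π tending slowly to zero, it is consistent with no assumption on the form of the dependence.
3. In the setting of item 1, the critical ICDT multiplier is half the dispersion. It need not diverge.
4. Item 1 extends to generalized factor models and general unbiased splits, where the threshold is a regression slope of one half.

Related results concern linear and Gaussian models. Perry (2009) and Zeng, Xia, and Zhang (2019) studied cross-validation based on held-out entries. Bai, Choi, and Fujikoshi (2018) showed that a fixed penalty multiplier can be consistent in high-dimensional principal component analysis. The factor one half also occurs in the minimal penalties of Birgé and Massart (2007).

Here the fit has no singular value representation, and the noise covariance has no special structure. We therefore avoid computing random matrix limits. We express the validation gain of a spurious factor through a derivative of a convex optimal value, and bound that derivative by comparing covariance matrices.

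## 2. Poisson Factor Model as a Working Model

Let $X$ be an $n\times p$ count matrix, and put $r=n+p$. We assume the mean structure

$$\lambda_{ij}=\mathbb E X_{ij}=\nu e^{\theta^*_{ij}},\qquad \Theta^*=S\Gamma^{*\top}+U^*DV^{*\top}.$$

The known scale $\nu\in(0,1]$ allows for sparse counts. The known $n\times d$ matrix $S$ has orthonormal columns. Taking $S=\mathbf 1/\sqrt n$ gives feature-specific intercepts. Adding functions of a response, treated as fixed, gives the inverse regression model of Wang et al. (2025). The last term is a singular value decomposition of rank $q$, with $S^\top U^*=0$ and smallest singular value $\sigma$.

For an $m$-row matrix $U$ with orthonormal columns and rows $U_i$, let $\operatorname{coh}(U)=\sqrt m\max_i\|U_i\|$. Write $\|\cdot\|_\infty$ for the largest absolute entry. The covariance of a matrix is that of its vectorization, and $\preceq$ is the positive semidefinite order. Put $\Sigma=\operatorname{Cov}(X)$ and $\Lambda=\operatorname{diag}(\lambda_{ij})$. A *dependency graph* is a graph on the cells such that disjoint sets of cells with no edge between them carry independent collections of variables.

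The following conditions are used as $n,p\to\infty$.

**(C1)** The numbers $1\le q<k_{\max}$, $d$, $R>1$, and $c_0>0$ are fixed, and $\nu\min(n,p)\ge r^{c_0}$.

**(C2)** The coherences of $S,U^*,V^*$ are bounded. Both $\|\Theta^*\|_\infty$ and $\|S\Gamma^{*\top}\|_\infty$ are at most $R-1$, and $\nu\sigma^2/r\to\infty$.

**(C3)** The counts have a dependency graph of maximum degree $r^{o(1)}$, and $\mathbb EX_{ij}^m\le C_m\nu$ for each integer $m\ge1$. For constants $0\le\phi_-\le\phi_+$,

$$\phi_-\Lambda\preceq\Sigma\preceq\phi_+\Lambda,\qquad \|X-\mathbb EX\|_{\rm op}=O_p(\sqrt{\nu r}).$$

For bounded degree, the spectral norm bound follows from the other assumptions (Section A.6). For $\nu=1$, the signal requirement in (C2) is that of Chen and Li (2022).

Let $\mathcal M_k$ consist of all matrices $\Theta=S\Gamma^\top+UNV^\top$, with $N$ a $k\times k$ matrix, such that

$$U^\top U=V^\top V=I_k,\quad S^\top U=0,\quad \operatorname{coh}(U),\operatorname{coh}(V)\le\kappa,\quad \|\Theta\|_\infty\le R.$$

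A rank-$k$ fit to a matrix $Y$ is any global maximizer over $\mathcal M_k$ of

$$\ell(\Theta;Y)=\sum_{i,j}\{Y_{ij}\theta_{ij}-\nu e^{\theta_{ij}}\}.$$

We call it the *box fit* if $\kappa=\infty$. We call it the *incoherent fit* if $\kappa\to\infty$ and $\kappa=r^{o(1)}$, for example $\kappa=\ln r$. The latter excludes factors concentrated on very few samples or features.

## 3. Determining the Number of Factors

### 3.1. Validation Set via Data Thinning

Given $X$, draw $X^A_{ij}\sim\text{Binomial}(X_{ij},\pi)$ independently, and set

$$X^B=X-X^A,\qquad Y^A=X^A/\pi,\qquad Y^B=X^B/(1-\pi).$$

Let $\hat\Theta_k$ be the fit to $Y^A$. The VSDT criterion is

$$\hat q_1=\arg\max_{0\le k\le k_{\max}}\mathrm{VS}_k,\qquad \mathrm{VS}_k=\ell(\hat\Theta_k;Y^B).$$

We first define the likelihood gain available to $s$ spurious factors, where $s\le k_{\max}-q$. Put $w_{ij}=\lambda_{ij}$, $\langle A,B\rangle_w=\sum w_{ij}A_{ij}B_{ij}$, and $\bar U=(S,U^*)$. Let $P$ be the projection, in this inner product, onto the tangent space

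$$\mathcal T=\{AV^{*\top}+\bar UB^\top\}.$$

Let $\mathcal C_s$ contain the matrices $UNV^\top$ for which $U,V$ have $s$ orthonormal columns and coherence at most $\kappa$, with $U\perp\bar U$ and $V\perp V^*$. Define the cone $\mathcal K_s=(I-P)\mathcal C_s$ and

$$\Phi_s(z)=\max_{y\in\mathcal K_s}\Big\{\langle z,y\rangle-\tfrac12\|y\|_w^2\Big\},\qquad \psi_s(\Omega)=\mathbb E\,\Phi_s(Z),\quad Z\sim N(0,\Omega).$$

We show below that $\psi_s(\Lambda)\asymp r$ for $s\ge1$.

**Theorem 1.** Assume (C1)–(C3), fix $\pi\in(0,1)$, and use the incoherent fit.

(a) If $\pi(\phi_+-1)<1$, then $\mathbb P(\hat q_1=q)\to1$.

(b) If $\pi(\phi_--1)>1$, then $\mathbb P(\hat q_1>q)\to1$.

(c) If $\Sigma=\phi\Lambda$, then
$$\mathrm{VS}_{q+s}-\mathrm{VS}_q=(\phi-1-1/\pi)\,\psi_s(\Lambda)+o_p(r).$$

(d) For general $\Sigma$, suppose that $m_s(t)=\lim r^{-1}\psi_s\{\Sigma+(t-1)\Lambda\}$ exists for all $t>1$. This always holds along a subsequence. If $m_s$ is differentiable at $t=1/\pi$, as it is for almost every $\pi$, then
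$$(\mathrm{VS}_{q+s}-\mathrm{VS}_q)/r\ \to\ m_s(t)-2t\,m_s'(t)\quad\text{in probability}.$$

Thus the leading behavior depends on the counts only through their first two moments. Within (C1)–(C3), part (a) gives consistency when the following quantities stay below a constant less than one.

- For independent negative binomial counts with sizes $h_j$, the quantity is $\pi\max_{ij}\lambda_{ij}/h_j$.
- For independent Poisson counts with rates $\lambda^0_{ij}$, each replaced by zero independently with probability $\alpha$, it is $\pi\alpha\max_{ij}\lambda^0_{ij}$. This covers zero imputation of missing values.
- For dependent counts with Poisson margins, it is $\pi$ times the largest sum of absolute correlations between one cell and all the others.

The next theorem removes the incoherence constraint. Its second part also removes the dependency graph.

**Theorem 2.** For either fit, $\mathbb P(\hat q_1=q)\to1$ in each of the following cases.

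(a) Conditions (C1) and (C2) hold, the counts are independent Poisson variables, and $\pi\in(0,1)$ is fixed.

(b) We have $\nu=1$, $\mathbb EX_{ij}^m\le C_m$ for each $m$, and $\|X-\mathbb EX\|_{\rm op}=O_p(\sqrt r)$. In addition, $\pi\to0$, and (C1) and (C2) hold with $\pi$ in place of $\nu$.

### 3.2. Covariance Penalty

For $\pi=1/2$, the covariance penalty estimator of Wang et al. (2025) is $\widehat{\rm df}_k=\langle X^A-X^B,\hat\Theta_k\rangle$.

**Proposition 1.** Assume (C1)–(C3) with $\Sigma=\phi\Lambda$, and use the incoherent fit. Then

$$\widehat{\rm df}_{q+s}-\widehat{\rm df}_q=2\psi_s(\Lambda)+o_p(r).$$

If also $\kappa/\sqrt{\ln r}\to\infty$ and $\max\lambda_{ij}/\min\lambda_{ij}\le1+\gamma\le2$, then

$$2\psi_s(\Lambda)=s(\sqrt n+\sqrt p)^2\{1+O(\gamma)+o(1)\}.$$

The leading increment does not involve $\phi$, so the estimated penalty does not adapt to overdispersion.

Proposition 4 of Wang et al. (2025) assigns $n+p$ to each additional factor, under the conditions in their supplement. That count does not carry over to the incoherent fit. For $n=p$ and nearly constant means, the increment is about twice as large.

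### 3.3. Information Criterion via Data Thinning

Let $\hat\Theta^X_k$ be the fit to $X$. For a multiplier $f=f(n,p)>0$, ICDT selects

$$\hat q_2=\arg\max_{0\le k\le k_{\max}}\{\ell(\hat\Theta^X_k;X)-f\,\widehat{\rm df}_k\}.$$

**Theorem 3.** Assume (C1)–(C3), use the incoherent fit, and let $f=o(\sigma\sqrt{\nu/r})$. If $\liminf f>\phi_+/2$, then $\mathbb P(\hat q_2=q)\to1$. If $\limsup f<\phi_-/2$, then $\mathbb P(\hat q_2>q)\to1$.

The multiplier therefore has an exact interpretation: the criterion tolerates dispersion below $2f$. For independent Poisson counts, $f=1$ suffices.

## 4. Generalized Factor Models and General Splits

Now let

$$\ell(\Theta;Y)=\sum_{i,j}\{Y_{ij}\theta_{ij}-b_{ij}(\theta_{ij})\},\qquad w_{ij}=b_{ij}''(\theta^*_{ij}).$$

The functions $b_{ij}$ may differ between cells, as they do for variables of mixed types. Let $Y^A,Y^B$ be any two matrices with means $b'_{ij}(\theta^*_{ij})$, and denote their centered versions by $\xi,\zeta$. Define $\mathrm{VS}_k$, $\hat q_1$, and $\psi_s$ as before, and put

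$$\Omega=\operatorname{Cov}(\xi),\qquad \Xi=\tfrac12\{\operatorname{Cov}(\xi,\zeta)+\operatorname{Cov}(\zeta,\xi)\}.$$

**(C4)** On $[-R-1,R+1]$, we have $\nu/C\le b''_{ij}\le C\nu$ and $|b'''_{ij}|\le C\nu$.

**(C5)** The pairs $(\xi_{ij},\zeta_{ij})$ have a dependency graph of maximum degree $r^{o(1)}$ and fourth moments at most $C\nu$. Moreover,

$$\nu I/C\preceq\Omega\preceq C\nu I,\qquad \operatorname{Cov}(\zeta)\preceq C\nu I,\qquad \|\xi\|_{\rm op}+\|\zeta\|_{\rm op}=O_p(\sqrt{\nu r}).$$

**Theorem 4.** Assume (C1), (C2), (C4), and (C5). Let $\rho_-\Omega\preceq\Xi\preceq\rho_+\Omega$ for constants $\rho_\pm$. For the incoherent fit and $s\ge1$, we have $\psi_s(\Omega)\asymp r$ and

$$(2\rho_--1)\psi_s(\Omega)-o_p(r)\le \mathrm{VS}_{q+s}-\mathrm{VS}_q\le(2\rho_+-1)\psi_s(\Omega)+o_p(r).$$

If $\rho_+<1/2$, then $\mathbb P(\hat q_1=q)\to1$. If $\rho_->1/2$, then $\mathbb P(\hat q_1>q)\to1$. If $Y^A$ and $Y^B$ are independent, then $\hat q_1$ is also consistent for the box fit.

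To interpret $\rho_\pm$, evaluate any linear statistic on both matrices and regress its validation value on its training value. The assumption says that the slope lies in $[\rho_-,\rho_+]$.

For binomial thinning, conditioning on $X$ gives

$$\Omega=\Sigma+(1/\pi-1)\Lambda,\qquad \Xi=\Sigma-\Lambda.\tag{1}$$

The same identities hold for Gaussian thinning, with $\Lambda$ the working covariance. The threshold $1+1/\pi$ then limits the factor by which that covariance may be underestimated.

Changing the way counts are split cannot improve (1) while retaining its Poisson moments. Suppose each count $x$ is independently randomized into $(y^A,y^B)$. Suppose also that, under every Poisson($\lambda$) law, these are uncorrelated, have mean $\lambda$, and satisfy $\operatorname{Var}(y^A)=\lambda/\pi$. Completeness of the Poisson family forces both conditional means to equal $x$, together with

$$\mathbb E(y^Ay^B\mid x)=x(x-1),\qquad \mathbb E\{(y^A)^2\mid x\}=x(x-1)+x/\pi.$$

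These identities imply (1) for every count distribution with finite variance.

## 5. Discussion

Independence of the thinned matrices is more than factor selection requires. In the setting of Theorem 4 with a common slope $\rho$, spurious factors that gain $\psi$ in training add $\psi$ to the true loss. They recover $2\rho\psi$ in validation through shared noise. Since $\psi$ has order $n+p$ and the fluctuations are smaller, the sign of $2\rho-1$ decides the selection.

Several limitations remain. The sharp thresholds are proved for the incoherent fit only, and selection at equality is not determined. All results concern global maximizers, bounded natural parameters, and factors above the detection scale. In particular, they do not explain the occasional overselection in the correctly specified simulations of Wang et al. (2025), whose main examples use unbounded factors and an alternating algorithm. No simulations are reported here.

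## Supplementary Materials: Proofs

### A.1. Preliminaries

Sections A.1–A.5 use the setting of Section 4 under (C1), (C2), and (C4). Constants $c,C$ may change between occurrences. Put

$$a=\sqrt{r/\nu},\qquad \delta=a/\sqrt{np},\qquad \varepsilon=a/\sigma.$$

Then $\delta\le\sqrt2\,r^{-c_0/2}$, $\delta\le R\varepsilon$, and $\varepsilon\to0$. For the box fit, the auxiliary cones are defined with $\kappa=\ln r$. Fix $L\to\infty$ with $L\le\kappa$ and $L^4\varepsilon\to0$. The notation $Z\gtrsim_p x$ means that $x/\max(Z,0)=O_p(1)$. The symbols $w\circ z$ and $z/w$ denote entrywise operations.

Define

$$\mathcal D(\Delta)=\sum\{b_{ij}(\theta^*_{ij}+\Delta_{ij})-b_{ij}(\theta^*_{ij})-b'_{ij}(\theta^*_{ij})\Delta_{ij}\},$$

$$G(\Delta)=\langle\xi,\Delta\rangle-\mathcal D(\Delta),\qquad Q_z(\Delta)=\langle z,\Delta\rangle-\tfrac12\|\Delta\|_w^2.$$

The error $\hat\Delta_k=\hat\Theta_k-\Theta^*$ maximizes $G$ on $\mathcal M_k-\Theta^*$. Up to a term free of $k$,

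$$\mathrm{VS}_k=\langle\zeta,\hat\Delta_k\rangle-\mathcal D(\hat\Delta_k).\tag{2}$$

All perturbations $\Delta$ below have bounded rank and remain in the range of (C4). Hence

$$|\langle z,\Delta\rangle|\le C\|z\|_{\rm op}\|\Delta\|_F,\qquad \mathcal D(\Delta)\asymp\nu\|\Delta\|_F^2,\qquad \|\nabla\mathcal D(\Delta)\|_F\le C\nu\|\Delta\|_F.\tag{3}$$

Suppose both noise matrices have spectral norm $O_p(\sqrt{\nu r})$. When $\|\Delta\|_F=O(a)$, a change of Frobenius norm $o(a)$ changes each function above by $o_p(r)$. If also $\|\Delta\|_\infty=o(1)$, then

$$\mathcal D(\Delta)=\tfrac12\|\Delta\|_w^2+o(r),\qquad \|\nabla\mathcal D(\Delta)-w\circ\Delta\|_F=o(\nu a).\tag{4}$$

For $k<q$, the Frobenius distance $d_k$ from $\Theta^*$ to $\mathcal M_k$ is at least $\sigma$, and $\sigma/a\to\infty$. Comparing the fit with the nearest point of $\mathcal M_k$ and using (3) gives, with probability tending to one,

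$$\|\hat\Delta_k\|_F\asymp d_k,\qquad G(\hat\Delta_k)\le-c\nu d_k^2,\qquad \langle\zeta,\hat\Delta_k\rangle-\mathcal D(\hat\Delta_k)\le-c\nu d_k^2.\tag{5}$$

For $k\ge q$, Lemma 2(a) below shows that $\Theta^*\in\mathcal M_k$. Thus $G(\hat\Delta_k)\ge0$, and (3) yields $\|\hat\Delta_k\|_F=O_p(a)$. The right side of (2) is then $O_p(r)$. Together with (5), this gives $\mathbb P(\hat q_1<q)\to0$.

### A.2. Geometry of the Parameter Space

Call $H=AV^{*\top}+\bar UB^\top$ *$L$-flat* if $\|A\|_F+\|B\|_F=O(a)$, or $O_p(a)$ when random, and

$$\max_i\|A_i\|\le La/\sqrt n,\qquad \max_j\|B_j\|\le La/\sqrt p.$$

Then $\|H\|_\infty=O(L\delta)$. We write $\bar UB^\top=SB_0^\top+U^*B_1^\top$.

Call $\xi$ *regular* if $\xi=\xi_1+\xi_2$, where $\|\xi_1\|_{\rm op}=O_p(\sqrt{\nu r})$, $\|\xi_2\|_{\rm op}=o_p(\sqrt{\nu r})$, and all entries of $\xi_1V^*$ and $\xi_1^\top\bar U$ have fourth moments at most $C\nu^2$.

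**Lemma 1.** (a) If $y=(I-P)E$ with $E\in\mathcal C_s$ and $\|y\|_F=O(a)$, then $\|E\|_F=O(a)$, $PE$ is $O(\kappa)$-flat, and $\|y\|_\infty=O(\kappa^2\delta)$.

(b) If $\xi$ is regular and $H=P(\xi/w)$, there is an $L$-flat $H^\flat$ with $\|H-H^\flat\|_F=o_p(a)$.

*Proof.* For any $z$, write $H_z=P(z/w)=AV^{*\top}+\bar UB^\top$ with $\bar U^\top A=0$. Since $\|H_z\|_w^2=\langle z,H_z\rangle$,

$$\|A\|_F,\ \|B\|_F\le\|H_z\|_F\le C\|z\|_{\rm op}/\nu.$$

The normal equations are $(z-w\circ H_z)V^*=0$ and $\bar U^\top(z-w\circ H_z)=0$. In row $i$, the coefficient of $A_i$ is $\sum_jw_{ij}V^*_jV_j^{*\top}\succeq c\nu I$. Bounded coherence and the Cauchy–Schwarz inequality give

$$\|A_i\|\le C\{\|(zV^*)_i\|/\nu+\|H_z\|_F/\sqrt n\},\tag{6}$$

and the analogous bound for $B_j$.

In (a), $E$ is orthogonal to $\mathcal T$ in the unweighted inner product, so $\|E\|_F\le\|y\|_F$. Its row norms, column norms, and entries are at most $\|E\|_F$ times $\kappa/\sqrt n$, $\kappa/\sqrt p$, and $\kappa^2/\sqrt{np}$, respectively. Apply (6) with $z=w\circ E$.

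In (b), $\xi_2$ contributes $o_p(a)$. For $z=\xi_1$, (6) gives

$$\sum_i\|A_i\|^4=O_p(n/\nu^2+a^4/n)=O_p(a^4/n).$$

Setting to zero the rows longer than $La/\sqrt n$ therefore removes squared norm $O_p(a^2/L^2)$. Treat $B$ in the same way. ∎

**Lemma 2.** Let $\kappa\to\infty$, $\kappa=r^{o(1)}$, and $k=q+s$.

(a) Any $n$-row matrix with a bounded number of orthonormal columns and coherence $O(\kappa)$ admits $s$ further orthonormal columns of bounded coherence. The same holds for $p$ rows.

(b) If $\Theta\in\mathcal M_k$ and $\|\Theta-\Theta^*\|_F=O(a)$, then $\Theta-\Theta^*$ is within Frobenius distance $o(a)$ of $H'+y$, where $H'\in\mathcal T$ and $y\in\mathcal K_s$ have norms $O(a)$. For $s=0$, no coherence constraint on $\Theta$ is needed.

(c) If $H'$ is $O(\kappa)$-flat and $y\in\mathcal K_s$ has norm $O(a)$, then $\Theta^*+H'+y$ is within Frobenius distance $o(a)$ of $\mathcal M_k$.

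*Proof.* (a) Call the matrix $U$. By Markov's inequality for random signs, there is an $n\times s$ sign matrix $F$ with $\|U^\top F\|_F=O(1)$ and $F^\top F/n=I+o(1)$. Project $F/\sqrt n$ off $U$ and orthonormalize. The projection changes each row by $O(\kappa/n)=o(n^{-1/2})$, and the Gram matrix remains $I+o(1)$.

(b) Let $M=UNV^\top$ be the factor part of $\Theta$, and let $M^*=U^*DV^{*\top}$. Then $\|M-M^*\|_F=O(a)$, so $\|(I-UU^\top)U^*\|_{\rm op}=O(\varepsilon)$.

Rotate $U$ to $(U_0,U_1)$, where $U_1$ has $s$ columns orthogonal to $U^*$. Do the same for $V$. Put $\Pi=I-\bar U\bar U^\top$ and $\Pi'=I-V^*V^{*\top}$. Since $U_0$ and $U^*$ span spaces of equal dimension, $\|\Pi U_0\|_{\rm op}=O(\varepsilon)$. Likewise, $\|\Pi'V_0\|_{\rm op}=O(\varepsilon)$.

The blocks $N_{01},N_{10},N_{11}$ have norm $O(a)$, because the corresponding blocks of $M^*$ vanish. Also,

$$\Pi U_0N_{00}=\Pi(M-M^*)V_0-U_1N_{10}$$

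has norm $O(a)$. With $E=U_1N_{11}V_1^\top\in\mathcal C_s$, it follows that $\|\Pi M\Pi'-E\|_F=O(\varepsilon a)$. Finally, $\Theta-\Theta^*-\Pi M\Pi'\in\mathcal T$. Take $y=(I-P)E$.

(c) By Lemma 1(a), $H'+y=H''+E$, where $H''=AV^{*\top}+\bar UB^\top$ is $O(\kappa)$-flat and $E=UNV^\top\in\mathcal C_s$.

Fix a small $\eta>0$. Use (a) to choose $U^\flat\perp(\bar U,U)$, and put $U'=\sqrt{1-\eta^2}\,U+\eta U^\flat$. Eventually $\operatorname{coh}(U')\le(1-\eta^2/3)\kappa$. Construct $V'$ similarly, and set

$$\Theta=S(\Gamma^*+B_0)^\top+(U^*+AD^{-1})D(V^*+B_1D^{-1})^\top+U'NV'^\top.$$

Its distance from $\Theta^*+H''+E$ is $O\{(\eta+\varepsilon)a\}$. Also $\|\Theta-\Theta^*\|_\infty=O(\kappa^2\delta)$, so it satisfies the box constraint.

The columns of $(I-SS^\top)\Theta$ lie in the span of

$$\big(U^*+(I-SS^\top)AD^{-1},\ U'\big).$$

This matrix has Gram matrix $I+o(1)$, and the rows of its first block have norm $o(\kappa/\sqrt n)$. Its span therefore eventually has coherence at most $\kappa$. The row space is handled in the same way. Hence $\Theta\in\mathcal M_k$, and we let $\eta\downarrow0$. ∎

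### A.3. Expansion of the Fit

**Lemma 3.** Let $\xi$ be regular and $H=P(\xi/w)$. For the incoherent fit and $s\ge0$, there is $y_s\in\mathcal K_s$ with $\|\hat\Delta_{q+s}-H-y_s\|_F=o_p(a)$. Up to errors $o_p(r)$,

$$\langle\xi,y_s\rangle=\|y_s\|_w^2=2\Phi_s(\xi),\qquad G(\hat\Delta_{q+s})=\mathcal D(\hat\Delta_{q+s})=\tfrac12\|H\|_w^2+\Phi_s(\xi).$$

For $s=0$, this also holds for the box fit.

*Proof.* A maximizer defining $\Phi_s(\xi)$ has norm $O_p(a)$. Lemmas 1 and 2(c), together with (4), give

$$G(\hat\Delta_{q+s})\ge\tfrac12\|H\|_w^2+\Phi_s(\xi)-o_p(r).\tag{7}$$

Apply Lemma 2(b) to the fit, obtaining $H'$ and $y_s$, and put $\Delta_0=H^\flat+y_s$. For every $T\in\mathcal T$,

$$\langle\xi-w\circ\Delta_0,T\rangle=\langle H-H^\flat,T\rangle_w.$$

The difference $\hat\Delta_{q+s}-\Delta_0$ is within $o_p(a)$ of $H'-H^\flat\in\mathcal T$. Hence (3) and (4) give $\langle\nabla G(\Delta_0),\hat\Delta_{q+s}-\Delta_0\rangle=o_p(r)$. Strong concavity now yields

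$$G(\hat\Delta_{q+s})\le\tfrac12\|H\|_w^2+Q_\xi(y_s)-c\nu\|\hat\Delta_{q+s}-\Delta_0\|_F^2+o_p(r).$$

Comparison with (7) proves the approximation and shows that $Q_\xi(y_s)=\Phi_s(\xi)+o_p(r)$.

Since $\mathcal K_s$ is a cone, $\langle\xi,y_s\rangle\le\|y_s\|_w\sqrt{2\Phi_s(\xi)}$. Consequently,

$$Q_\xi(y_s)\le\Phi_s(\xi)-\tfrac12\big\{\|y_s\|_w-\sqrt{2\Phi_s(\xi)}\big\}^2.$$

This gives the identities for $y_s$. The others follow from (4) at $\Delta_0$. ∎

**Lemma 4.** Let $\xi$ be regular and $s\ge1$. If $n\ge p$ and $\sum_i\|\xi_{i\cdot}\|\gtrsim_p n\sqrt{\nu p}$, then $\Phi_s(\xi)\gtrsim_p r$. For $p>n$, the analogous condition on columns suffices.

*Proof.* The residual $z=\xi-w\circ H$ satisfies $z=\Pi z\Pi'$ and $\langle\xi,(I-P)E\rangle=\langle z,E\rangle$. Also $\|w\circ H\|_F=O_p(\sqrt{\nu r})$. By Khintchine's inequality, there are sign vectors $e,e'$ with

$$e^\top ze'\ge c\sum_i\|z_{i\cdot}\|\ge c\Big(\sum_i\|\xi_{i\cdot}\|-\sqrt n\,\|w\circ H\|_F\Big)\gtrsim_p n\sqrt{\nu p}.$$

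The vectors $u=\Pi e$ and $v=\Pi'e'$ have bounded entries, and $u^\top zv=e^\top ze'$. As $\|z\|_{\rm op}=O_p(\sqrt{\nu n})$, we obtain $\|u\|\|v\|\gtrsim_p\sqrt{np}$. Both normalized vectors thus have coherence $O_p(1)$.

By Lemma 2(a), $uv^\top\in\mathcal C_s$ with probability tending to one. On that event,

$$\Phi_s(\xi)\ge\frac{(u^\top zv)^2}{2\|uv^\top\|_w^2}\gtrsim_p n.\qquad∎$$

### A.4. Gaussian Comparison

The function $\Phi_s$ is convex and homogeneous of degree two. Adding independent Gaussian noise and applying Jensen's inequality gives

$$\Omega_1\preceq\Omega_2\ \Longrightarrow\ \psi_s(\Omega_1)\le\psi_s(\Omega_2),\qquad \psi_s(t\Omega)=t\psi_s(\Omega).\tag{8}$$

Lemma 4 applied to independent Gaussian entries, and the bound $\Phi_s(z)\le C\|z\|^2_{\rm op}/\nu$, give $\psi_s(\nu I)\asymp r$ for $s\ge1$. By (8), $\psi_s(\Omega)\asymp r$ whenever $c\nu I\preceq\Omega\preceq C\nu I$.

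The next proof uses the smooth-maximum method of Chatterjee (2005) and an interpolation for local dependence in the manner of Röllin (2013).

**Lemma 5.** Let $Z$ be centered, with a dependency graph of maximum degree $J-1$, where $J=r^{o(1)}$. Suppose $\mathbb EZ_{ij}^4\le C\nu$, $\operatorname{Cov}(Z)\preceq C\nu I$, and $\|Z\|_{\rm op}=O_p(\sqrt{\nu r})$. Then $Z$ is regular and

$$\Phi_s(Z)=\psi_s\{\operatorname{Cov}(Z)\}+o_p(r).$$

*Proof.* Each entry of $ZV^*$ has variance $O(\nu)$. Only connected quadruples of cells contribute to its fourth cumulant, which is therefore $O(J^3\nu/p)=o(\nu^2)$. The same argument applies to $Z^\top\bar U$. This proves regularity.

Let $\tilde Z$ be an independent centered Gaussian matrix with the same covariance, and write $\psi=\mathbb E\Phi_s(\tilde Z)$. Jensen's inequality gives $\mathbb E\|\tilde Z\|_{\rm op}=O(\sqrt{\nu r})$. Moreover,

$$\sqrt{2\Phi_s(\tilde Z)}=\max\{\langle\tilde Z,y\rangle:y\in\mathcal K_s,\ \|y\|_w\le1\}$$

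is a maximum of Gaussian variables with bounded variances. Gaussian concentration gives $\Phi_s(\tilde Z)=\psi+O_p(\sqrt r)$.

Fix $C_1$ and $\eta$. The set $\mathcal K_s\cap\{\|y\|_F\le C_1a\}$ has an $\eta a$-net $\mathcal N$ with $\ln|\mathcal N|=O(r)$. Indeed, matrices of rank at most $m$ and unit Frobenius norm have a $t$-net of size at most $(9/t)^{m(r+1)}$ (Candès and Plan 2011, Lemma 3.1). Put

$$F(z)=\beta^{-1}\ln\sum_{y\in\mathcal N}e^{\beta Q_z(y)}.$$

Given $\gamma>0$, choose in turn $C_1$ large, $\eta$ small, and $\beta$ large, all fixed. By (3), $|F-\Phi_s|\le\gamma r$ with probability at least $1-\gamma$ under both laws. It therefore suffices to compare expectations of $g=h\{(F-\psi)/r\}$, for bounded $h$ with three bounded derivatives. By Lemma 1(a), every third partial derivative of $g$ is bounded by $M=O(\kappa^6\delta^3/r)$.

For $Z(t)=\sqrt t\,Z+\sqrt{1-t}\,\tilde Z$,

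$$2\frac{d}{dt}\mathbb Eg(Z(t))=\sum_e\mathbb E\Big[\Big(\frac{Z_e}{\sqrt t}-\frac{\tilde Z_e}{\sqrt{1-t}}\Big)\partial_eg(Z(t))\Big],$$

where $e$ ranges over cells. Let $N_e$ consist of $e$ and its neighbors. Expand $\partial_eg$ to first order about the point at which the $Z$-coordinates in $N_e$ are set to zero. The constant term contributes zero, by independence.

In the linear term indexed by $e'\in N_e$, also set the $Z$-coordinates in $N_{e'}$ to zero inside the second derivative. Then $\mathbb E(Z_eZ_{e'})$ factors out. Restore all the coordinates in the remaining expectation. Hölder's inequality and $\mathbb E|Z_e|^3\le C\nu$ bound the errors in these steps, giving

$$t^{-1/2}\mathbb E\{Z_e\partial_eg(Z(t))\}=\sum_{e'\in N_e}\mathbb E(Z_eZ_{e'})\,\mathbb E\partial_{ee'}g(Z(t))+O(J^2\nu M).$$

Gaussian integration by parts cancels the sum. The total error is $O(npJ^2\nu M)=O(J^2\kappa^6\delta)=o(1)$. ∎

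### A.5. The Box Fit

**Lemma 6.** Suppose $\xi$ is regular and $\Phi_s(\xi)\gtrsim_p r$. For either fit,

$$\mathcal D(\hat\Delta_{q+s})-\mathcal D(\hat\Delta_q)\gtrsim_p r.$$

*Proof.* Lemma 3 covers the incoherent fit. Consider the box fit, with $k=q+s$.

*Step 1: tangent perturbations are almost feasible.* Let $\Theta=S\Gamma^\top+M\in\mathcal M_k$, with $S^\top M=0$, and suppose $\Delta=\Theta-\Theta^*$ has norm $O(a)$. Let $H'=AV^{*\top}+\bar UB^\top$ be $L$-flat. We claim that $\Theta+H'$ is within $o(a)$ of $\mathcal M_k$. Define

$$\Theta_0=S(\Gamma+B_0)^\top,\qquad \Theta_1=\Theta_0+(I+AD^{-1}U^{*\top})M(I+V^*D^{-1}B_1^\top).$$

Put $x_i=\|(M-M^*)_{i\cdot}\|/\sqrt p$ and $x'_j=\|\Delta_{\cdot j}\|/\sqrt n$. These numbers are bounded. Expanding the product gives

$$\|\Theta_1-\Theta-H'\|_F=O(\varepsilon a),\qquad |(\Theta_1-\Theta)_{ij}|\le CL^2(\delta+\varepsilon x_i+\varepsilon x'_j).$$

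It remains to restore the box constraint. Let $h_j$ be the $j$th diagonal entry of the projection onto the row space of $\Delta$. Call column $j$ exceptional if $h_j>1/(\delta p)$, and row $i$ exceptional if $\|\Delta_{i\cdot}\|^2\ge\delta p/4$. The exceptional fractions of rows and columns are $O(\delta)$. Since $|\Delta_{ij}|\le\|\Delta_{i\cdot}\|\sqrt{h_j}$, every cell with $|\Delta_{ij}|\ge1/2$ lies in an exceptional row or column. Set

$$e_i=C_1L^2(\delta1_{\{i\text{ exceptional}\}}+\varepsilon x_i),\qquad e'_j=C_2L^2(\delta1_{\{j\text{ exceptional}\}}+\varepsilon x'_j),$$

$$\Theta'_{ij}=(1-e'_j)\{(1-e_i)\Theta_{1,ij}+e_i\Theta_{0,ij}\}.$$

This matrix is again a term with columns in the span of $S$, plus a matrix of rank at most $k$. All $e_i,e'_j$ are uniformly $o(1)$, and

$$\|\Theta'-\Theta_1\|_F^2=O\{L^4(\delta+\varepsilon^2)a^2\}=o(a^2).$$

Cells with $|\Delta_{ij}|<1/2$ remain inside the box. At every other cell, we have $|\Theta_{0,ij}|\le R-1/2+Cx'_j$, and the expression in braces has absolute value at most

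$$R+(C/C_1)e_i+(C/C_2)e'_j-e_i/2+Ce_ix'_j.$$

Since $\delta\le R\varepsilon$, we have $e_ix'_j\le C(C_1/C_2)e'_j$. Choose $C_1$ large and then $C_2$ large. The displayed bound is then at most $R+e'_j$, and $(1-e'_j)(R+e'_j)\le R$. Thus $\Theta'\in\mathcal M_k$, proving the claim.

*Step 2: the loss separates.* Put $E=\hat\Delta_k-H^\flat$, $h=\|H\|_w^2$, and $\chi=\langle\nabla\mathcal D(E),H^\flat\rangle$. Because $\|H^\flat\|_\infty=o(1)$ and $|b''_{ij}(\theta^*_{ij}+x)-w_{ij}|\le C\nu|x|$, Taylor's theorem gives, for $t\in[0,2]$,

$$\mathcal D(E+tH^\flat)=\mathcal D(E)+t\chi+t^2h/2+o_p(r).$$

Also $\langle\xi,H^\flat\rangle=h+o_p(r)$. By Step 1 and optimality, $G(E+tH^\flat)\le G(\hat\Delta_k)+o_p(r)$. Taking $t=1\pm\eta$ gives $|\chi|\le\eta h/2+o_p(r)$ for each fixed $\eta\in(0,1)$. Hence $\chi=o_p(r)$, and

$$G(\hat\Delta_k)=G(E)+h/2+o_p(r),\qquad \mathcal D(\hat\Delta_k)=\mathcal D(E)+h/2+o_p(r).$$

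The box fit has at least the likelihood of the incoherent fit. Thus (7) gives $\langle\xi,E\rangle\ge G(E)\gtrsim_p r$. By (3), $\|E\|_F\gtrsim_p a$ and $\mathcal D(E)\gtrsim_p r$. Finally, $\mathcal D(\hat\Delta_q)=h/2+o_p(r)$ by Lemma 3. ∎

### A.6. Proofs of the Main Results

**Proof of Theorem 4.** Underselection was excluded in Section A.1. By (2) and Lemmas 3 and 5,

$$\mathrm{VS}_{q+s}-\mathrm{VS}_q=\langle\zeta,y_s\rangle-\psi_s(\Omega)+o_p(r).\tag{9}$$

For a fixed real $u$, use $y_s$ as a candidate in the maximum defining $\Phi_s(\xi+u\zeta)$. Lemma 5 applies to $\xi+u\zeta$, so

$$u\langle\zeta,y_s\rangle\le\psi_s\{\Omega+2u\Xi+u^2\operatorname{Cov}(\zeta)\}-\psi_s(\Omega)+o_p(r).\tag{10}$$

For $u>0$, the covariance in braces is at most $(1+2u\rho_++Cu^2)\Omega$. For $u<0$, the same bound holds with $\rho_-$. Apply (8), divide by $u$, and let $u\to0$ from either side after taking $n,p\to\infty$. This gives

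$$2\rho_-\psi_s(\Omega)-o_p(r)\le\langle\zeta,y_s\rangle\le2\rho_+\psi_s(\Omega)+o_p(r).\tag{11}$$

Together with (9) and $\psi_s(\Omega)\asymp r$, this proves the assertions for the incoherent fit.

If the two matrices are independent, then $\langle\zeta,\hat\Delta_k\rangle$ has conditional mean zero and conditional variance $O_p(r)$ for $k\ge q$. Equation (2) and Lemmas 5 and 6 prove consistency of the box fit. ∎

**Verification for thinned counts.** We use the following bound of Bandeira and van Handel (2016, Corollary 3.12 and Remark 3.13). If $Z$ has independent centered entries bounded by $b$, and every row and column sum of variances is at most $v$, then

$$\mathbb P(\|Z\|_{\rm op}>C\sqrt v+t)\le r\exp\{-t^2/(Cb^2)\}.\tag{12}$$

Under the moment bounds in (C3), $\max X_{ij}\le r^{c_0/4}$ with probability tending to one. Truncation at that level changes each mean by $O(r^{-2})$. A dependency graph of maximum degree $J-1$ can be colored with $J$ colors, and the entries of each color are independent. For bounded $J$, applying (12) to each color proves the spectral norm bound in (C3).

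For $J=r^{o(1)}$, Rosenthal's inequality within each color bounds the $L^m$ norm of every centered row or column total by $C_mJ\sqrt{\nu r}$. Taking $m$ large shows that the largest total is $O_p(\nu r)$. Applying (12) conditionally on $X$ then gives

$$\|X^A-\pi X\|_{\rm op}=O_p(\sqrt{\nu r}).$$

Thinning preserves the dependency graph and, for fixed $\pi$, the moment bounds. The covariance bounds follow from (1) and $\operatorname{Cov}(\zeta)=\Sigma+\pi\Lambda/(1-\pi)$. Thus (C3) implies (C5). Condition (C4) holds for $b(\theta)=\nu e^\theta$.

**Proof of Theorem 1.** By (1), we may take

$$\rho_\pm=\frac{\pi(\phi_\pm-1)}{1+\pi(\phi_\pm-1)}.$$

Parts (a)–(c) follow from Theorem 4 and (8).

For (d), equation (8) shows that the functions $t\mapsto r^{-1}\psi_s\{\Sigma+(t-1)\Lambda\}$ are nondecreasing. It also shows that they are uniformly bounded and Lipschitz on compact subsets of $(1,\infty)$. This gives subsequential convergence and differentiability of the limit almost everywhere. With $t=1/\pi$,

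$$\Omega+2u\Xi=(1+2u)\Big[\Sigma+\Big(\frac{t}{1+2u}-1\Big)\Lambda\Big].$$

By (8), the term $u^2\operatorname{Cov}(\zeta)$ changes the right side of (10) by $O(u^2r)$. Taking both signs of $u$ and letting $u\to0$ gives $\langle\zeta,y_s\rangle/r\to2m_s(t)-2tm'_s(t)$ in probability. Substitute this into (9). ∎

**Proof of Theorem 2.** Part (a) follows from Theorem 4, since the thinned matrices are independent.

For (b), multiply both likelihoods by $\pi$. We are then in the setting of Section 4 with $b(\theta)=\pi e^\theta$ and scale $\pi$. The noises are

$$\xi=\xi_1+\xi_2,\qquad \zeta=\xi_2-\frac{\pi}{1-\pi}\xi_1,\qquad \xi_1=X^A-\pi X,\quad \xi_2=\pi(X-\mathbb EX).$$

The spectral norm assumption makes the largest row or column total of $X$ of order $O_p(r)$. Hence (12) gives $\|\xi_1\|_{\rm op}=O_p(\sqrt{\pi r})$. Both $\xi_2$ and $\zeta$ have spectral norm $o_p(\sqrt{\pi r})$.

Given $X$, the entries of $\xi_1$ are independent and centered. Their variances are at most $\pi X_{ij}$, and their fourth moments are at most $3\pi^2X_{ij}^2+\pi X_{ij}$. The entries of $\xi_1V^*$ and $\xi_1^\top\bar U$ therefore have fourth moments $O\{\pi^2+\pi/\min(n,p)\}=O(\pi^2)$. Thus $\xi$ is regular.

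Next, $\sum X_{ij}\gtrsim_p np$ and $\sum X_{ij}^2=O_p(np)$. By the Cauchy–Schwarz inequality, the number of nonzero counts is $\gtrsim_p np$. Suppose $n\ge p$; the other case is symmetric. For a sufficiently small $c$, with arbitrarily high probability at least $cn$ rows contain at least $cp$ nonzero counts.

Each nonzero count remains nonzero in $X^A$ independently, with probability at least $\pi$. At such a cell, $\xi_{ij}\ge1/2$ once $\pi$ is small. Since $\pi p\ge r^{c_0}$, Chernoff's bound gives $\sum_i\|\xi_{i\cdot}\|\gtrsim_p n\sqrt{\pi p}$. Lemmas 4 and 6 now apply. Finally, $\langle\zeta,\hat\Delta_k\rangle=o_p(r)$ for $k\ge q$, so (2) excludes overselection. Section A.1 excludes underselection. ∎

**Proof of Proposition 1.** For $\pi=1/2$, we have $\Omega=\Sigma+\Lambda$ and $1-\rho_\pm=2/(\phi_\pm+1)$. By Lemma 3,

$$\widehat{\rm df}_{q+s}-\widehat{\rm df}_q=\tfrac12\langle\xi-\zeta,y_s\rangle+o_p(r).$$

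Using (11),

$$\frac{2\psi_s(\Omega)}{\phi_++1}-o_p(r)\le\widehat{\rm df}_{q+s}-\widehat{\rm df}_q\le\frac{2\psi_s(\Omega)}{\phi_-+1}+o_p(r).\tag{13}$$

The first assertion follows from (8).

For the second, let $w_0=\min w_{ij}$. For $E\in\mathcal C_s$,

$$\|PE\|_w^2=\langle(w-w_0)\circ E,PE\rangle,$$

so $\|PE\|_F\le\gamma\|E\|_F$. By (3) and (8), replacing the weights by $w_0$ and the covariance by $w_0I$ changes $\psi_s$ by $O(\gamma r)$.

After this replacement, $2\Phi_s$ is at most the sum of the $s$ largest squared singular values of a standard Gaussian $(n-q-d)\times(p-q)$ matrix. Its singular vectors are uniformly distributed in the complements of $\bar U$ and $V^*$, and have coherence $O_p(\sqrt{\ln r})$. Equality therefore holds with probability tending to one. Each of these singular values is $(\sqrt n+\sqrt p)\{1+o_p(1)\}$, and Lemma 5 transfers the limit to $\psi_s$. ∎

**Proof of Theorem 3.** Lemmas 3 and 5, applied to $X-\mathbb EX$, give

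$$\ell(\hat\Theta^X_{q+s};X)-\ell(\hat\Theta^X_q;X)=\psi_s(\Sigma)+o_p(r).$$

Since $\Omega=\Sigma+\Lambda$,

$$\frac{\phi_-}{\phi_-+1}\Omega\preceq\Sigma\preceq\frac{\phi_+}{\phi_++1}\Omega.$$

By (8) and (13), the increment in the criterion lies between

$$\frac{\phi_--2f}{\phi_-+1}\psi_s(\Omega)\qquad\text{and}\qquad\frac{\phi_+-2f}{\phi_++1}\psi_s(\Omega),$$

up to $o_p\{(1+f)r\}$. This settles the comparison between $q$ and every larger rank.

For $k<q$, equation (5) shows that the likelihood deficit is at least $c\nu d_k^2$ with probability tending to one. It also gives

$$f\,|\widehat{\rm df}_k-\widehat{\rm df}_q|=O_p(f\sqrt{\nu r}\,d_k)=o_p(\nu d_k^2).$$

Hence no smaller rank is selected. ∎
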